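# Worst-Case Values of Information and Learning in an Irreversible Investment Problem with Unknown Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent may pay a sunk cost $I$ for a profit flow that follows a geometric Brownian motion with volatility $\sigma$ and an unknown constant drift below the discount rate $r$. For two-point priors, Gierens and Neumann characterized the optimal belief-dependent investment boundary and gave an explicit lower bound for it. We determine how much is at stake in the worst case over the initial profit and the prior, where arbitrarily negative drifts are allowed. The optimal rule beats the best constant threshold by at most $\kappa I$, with an explicit constant $\kappa=0.2905\ldots$, and investing at the explicit lower bound loses at most $I/4$. Two-point priors show that neither constant can be lowered, for any $r$ and $\sigma$. The worst-case value of information has exact order $I\min\{1,(\sigma^2/r)^{1/3}\}$, both for two-point and for compactly supported priors. As $\sigma^2/r\to0$, we identify its leading constant through a sequential testing problem. In an explicit example, the value of information exceeds 13% of $I$.

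**Keywords:** irreversible investment; incomplete information; value of information; regret

**MSC Codes (2020):** 60G40, 62L15, 93C41

## 1. Introduction

A firm that considers an irreversible investment rarely knows how fast the profits of the project will grow or decay. If it did, it would invest when profits first reach an explicit threshold [5, 13]. Since it does not, it can buy information, update its beliefs while it waits, or simply commit to a fixed threshold. To choose among these options, it needs to know how much money separates them.

We study this question in the model of Gierens and Neumann [9]. There, profits follow a geometric Brownian motion whose drift takes one of two values, and the agent invests once profits exceed a boundary $b$ that depends on her belief. The boundary solves a nonlinear integral equation and lies above an explicit function $\underline b$, which is derived from constant thresholds. The numerical study in [9] raises two issues. The gap between $b$ and $\underline b$ is sometimes small and sometimes substantial, which is left unexplained. Moreover, the value of information, that is, the gain from knowing the drift, generally amounts to less than a tenth of the investment cost $I$ in the experiments.

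Investment timing with an unknown drift and a lump-sum payoff was analyzed by Décamps, Mariotti and Villeneuve [3] and Klein [11]. Ekström and Vaicenavicius [6] treat general priors in a liquidation problem, and Ekström and Wang [7] allow payoffs that depend on the unknown state. These papers describe optimal rules for a given prior. With a known drift, McDonald [12] observed that rough thresholds often lose little. We are not aware of earlier sharp bounds, in units of the investment cost, that hold uniformly in the prior.

Our first result concerns the value of information. Its supremum over initial profits and priors has exact order
$$I\,\min\{1,(\sigma^2/r)^{1/3}\},$$
where $\sigma$ is the volatility and $r$ the discount rate. Two-point priors give the lower bound. The upper bound is achieved without knowledge of the prior, by a constant threshold with at most one additional review date. As $\sigma^2/r\to0$, the supremum is asymptotic to $c\,(\sigma^2/4r)^{1/3}I$. Here $c$ is the worst-case Bayes regret of a parameter-free testing problem, taken over the same class of priors (two-point or compactly supported).

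Our second result concerns the value of learning, by which we mean the gain of the optimal rule over the best constant threshold. For every $r$ and $\sigma$, its supremum over initial profits and priors is exactly $\kappa I$, where
$$\kappa:=\frac{u^2}{1+u}=0.2905\ldots,\qquad u^2e^u=1,\quad u>0. \tag{1}$$
For two-point priors, the supremal loss from investing at $\underline b$ is exactly $I/4$, and $b-\underline b$ can fill almost the whole interval between the two full-information thresholds.

The extremal examples use negative drifts, and those for the second result let the drifts tend to $-\infty$. We do not obtain $c$ in closed form, but only show $1/4<c<3/5$. Likewise, we only locate the largest value of information over all parameters between $0.13\,I$ and $\kappa I$.

The cube root arises when profits are high but falling. Observing for a time $t$ then costs an amount of order $t$ and leaves an estimation error of order $\sigma/\sqrt t$. This trade-off is classical in tests for the sign of a drift; see DeGroot [4], Chernoff [2] and Adusumilli [1]. In our limit problem, time is charged only if the agent invests. The main work is to make the approximation uniform over all drifts below $r$, although the project value is unbounded on this range. The constant $\kappa$ comes from a different limit, a rent-or-buy problem with exponential duration (cf. [8]). An equation of the same type as (9) below, with a different solution, appears in Guo, Wu and Yiu [10].

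Section 2 introduces the model. Section 3 rewrites it in terms of regret and constructs a threshold that works for all drifts. Section 4 proves the two main theorems, and Section 5 gives explicit examples.

## 2. Model

Let $r,\sigma,I>0$. Under $\mathbb P_\mu$, where $\mu<r$, the canonical process $X$ satisfies
$$dX_t=\mu X_t\,dt+\sigma X_t\,dW_t,\qquad X_0=x>0.$$
Stopping times refer to the right-continuous filtration generated by $X$, and discounted payoffs are zero on $\{\tau=\infty\}$. Investing at $\tau$ yields
$$J_\mu(x,\tau):=\mathbb E_\mu\big[e^{-r\tau}g_\mu(X_\tau)\big],\qquad g_\mu(y):=\frac{y}{r-\mu}-I.$$
For $z\ge x$, let $\gamma_z:=\inf\{t\ge0:X_t\ge z\}$.

We recall the solution for a known drift ([5, Sec. 6.1], [9, Lemma A.1]). The relation
$$\mu=\frac r\beta-\frac{\sigma^2}2(\beta-1) \tag{2}$$
defines a decreasing bijection $\mu\mapsto\beta=\beta(\mu)$ from $(-\infty,r)$ onto $(1,\infty)$, and $\mathbb E_\mu[e^{-r\gamma_z}]=(x/z)^\beta$. With
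$$x^*=x^*(\mu):=\frac{\beta}{\beta-1}(r-\mu)I=\Big(r+\frac{\sigma^2\beta}{2}\Big)I, \tag{3}$$
the stopping time $\gamma_{x\vee x^*}$ is optimal. The value $V_\mu(y)$ equals $g_\mu(y)$ for $y\ge x^*$, and $(y/x^*)^\beta I/(\beta-1)$ for $y<x^*$.

Let $\mathcal P_\infty$ be the set of priors with compact support in $(-\infty,r)$, and let $\mathcal P_2$ contain those with at most two support points. For $\nu\in\mathcal P_\infty$, define
$$\overline V(x,\nu):=\int V_\mu(x)\,\nu(d\mu),\qquad V(x,\nu):=\sup_\tau\int J_\mu(x,\tau)\,\nu(d\mu),$$
$$\underline V(x,\nu):=\sup_{z\ge x}\int J_\mu(x,\gamma_z)\,\nu(d\mu),\qquad g(x,\nu):=\int g_\mu(x)\,\nu(d\mu).$$
The *value of information* is $\Delta:=\overline V-V$, and the *value of learning* is $\Lambda:=V-\underline V$.

The model of [9] is the case $\nu=(1-\pi)\delta_{\mu_0}+\pi\delta_{\mu_1}$ with $\mu_0<\mu_1$. In this case we write $\beta_i=\beta(\mu_i)$ and $x_i^*=x^*(\mu_i)$. By [9, Sec. 4 and Theorem 4.1], there is a function $b$ such that $V(x,\nu)=g(x,\nu)$ if and only if $x\ge b(\pi)$, and
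$$x_1^*\le\underline b(\pi):=\frac{(1-\pi)\beta_0+\pi\beta_1}{(1-\pi)\beta_0/x_0^*+\pi\beta_1/x_1^*}\le b(\pi)\le x_0^*. \tag{4}$$

All values are homogeneous of degree one in $(x,I)$. **From now on we measure money in units of the investment cost, so that $I=1$.** We write $\Phi$ for the standard normal distribution function.

## 3. A Reformulation in Terms of Regret

The regret of a stopping time is $R_\mu(x,\tau):=V_\mu(x)-J_\mu(x,\tau)\ge0$. Thus
$$\Delta(x,\nu)=\inf_\tau\int R_\mu(x,\tau)\,\nu(d\mu),\qquad(\Delta+\Lambda)(x,\nu)=\inf_{z\ge x}\int R_\mu(x,\gamma_z)\,\nu(d\mu). \tag{5}$$
The regret of investing at once is $U_\mu:=V_\mu-g_\mu$. It vanishes on $[x^*,\infty)$, and
$$U_\mu(wx^*)=1-w-\frac{w-w^\beta}{\beta-1},\qquad 0<w\le1. \tag{6}$$
In particular,
$$0\le U_\mu(y)\le(1-y/x^*)^+. \tag{7}$$
Every regret splits into a loss from investing late and a loss from investing early. The standard proof is given in the appendix.

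**Lemma 3.1.** *The process $e^{-rt}V_\mu(X_t)$ is a $\mathbb P_\mu$-supermartingale. Moreover, $R_\mu=A_\mu+B_\mu$, where*
$$A_\mu(x,\tau):=\mathbb E_\mu\int_0^\tau e^{-rt}(X_t-r)\mathbf 1_{\{X_t>x^*\}}\,dt,\qquad B_\mu(x,\tau):=\mathbb E_\mu\big[e^{-r\tau}U_\mu(X_\tau)\big].$$

**Lemma 3.2.** *Let $z\ge x$. If $z\le x^*$, then $A_\mu(x,\gamma_z)=0$ and $R_\mu(x,\gamma_z)=(x/z)^\beta U_\mu(z)$. If $z>x^*$, then*
$$R_\mu(x,\gamma_z)=A_\mu(x,\gamma_z)=\int_{x\vee x^*}^z\beta\Big(\frac xy\Big)^\beta\Big(\frac1{x^*}-\frac1y\Big)dy\le\frac z{x^*}-1. \tag{8}$$

*Proof.* The first claim follows directly from Lemma 3.1. If $z>x^*$, then $B_\mu(x,\gamma_z)=0$. By (3), the derivative of $y\mapsto J_\mu(x,\gamma_y)=(x/y)^\beta g_\mu(y)$ is $\beta(x/y)^\beta(1/y-1/x^*)$. Integrating from the optimal threshold $x\vee x^*$ gives the formula. The inequality follows from $\int_x^\infty\beta(x/y)^\beta\,dy/y=1$. ∎

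The constant (1) satisfies
$$\max_{\lambda\ge1}e^{-\kappa\lambda}\Big(1-\frac1\lambda\Big)=\kappa,\qquad\text{with maximizer }\lambda^*=1+\frac1u. \tag{9}$$
Indeed, the logarithmic derivative $-\kappa+1/(\lambda(\lambda-1))$ is decreasing and vanishes at $\lambda^*$. Since $\kappa\lambda^*=u$, the maximum is $e^{-u}/(1+u)=\kappa$.

**Proposition 3.3.** *Define $z>x\vee r$ by*
$$\int_{x\vee r}^z\Big(1-\frac ry\Big)dy=\frac{\kappa\sigma^2}2.$$
*Then $R_\mu(x,\gamma_z)\le\kappa$ for every $\mu<r$. In particular, $\Delta+\Lambda\le\kappa$.*

*Proof.* First let $x^*<z$. By (3), the integrand in (8) is at most
$$\frac\beta{x^*}=\frac2{\sigma^2}\Big(1-\frac r{x^*}\Big)\le\frac2{\sigma^2}\Big(1-\frac ry\Big).$$
Since $x^*>r$, the integral is at most $\kappa$.

Now let $\lambda:=x^*/z\ge1$. The definition of $z$ gives $\kappa\sigma^2/2\le(z-r)\ln(z/x)$. Hence
$$\beta\ln\frac zx\ge\kappa\,\frac{x^*-r}{z-r}\ge\kappa\lambda.$$
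Lemma 3.2, (7) and (9) yield $R_\mu(x,\gamma_z)\le e^{-\kappa\lambda}(1-1/\lambda)\le\kappa$. ∎

## 4. Characterization of the Worst Cases

We first determine the size of the value of information. The result shows that it vanishes for large initial profits, uniformly in the prior. We then use this fact to construct examples in which learning accounts for the entire bound $\kappa$.

### 4.1. The Value of Information

For $n\in\{2,\infty\}$, let $\Delta_n(x):=\sup_{\nu\in\mathcal P_n}\Delta(x,\nu)$. For $x>r$, set
$$\varepsilon:=\Big(\frac{\sigma^2(x-r)}{x^2}\Big)^{1/3},\qquad\eta:=\Big(\frac{\sigma^2x}{(x-r)^2}\Big)^{1/3},\qquad T:=\frac{\varepsilon}{x-r}.$$
Here $\varepsilon$ will be the scale of the regret, $T$ the time scale, and $\eta$ the small parameter of the approximation.

The limit problem is as follows. Under $\mathbb Q_\vartheta$, let $Y$ be a Brownian motion with drift $\vartheta\in\mathbb R$, unit variance and $Y_0=0$. Stopping at $\rho$ pays $\vartheta-\rho$, and never stopping pays zero. The regret is
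$$L(\vartheta,\rho):=\vartheta^+-\mathbb E^{\mathbb Q_\vartheta}\big[(\vartheta-\rho)\mathbf 1_{\{\rho<\infty\}}\big]\ge0.$$
We define
$$c_n:=\sup_{\tilde\nu}\inf_\rho\int L(\vartheta,\rho)\,\tilde\nu(d\vartheta),$$
where $\tilde\nu$ ranges over the probability measures on $\mathbb R$ with at most two support points ($n=2$) or with compact support ($n=\infty$). Lemma A.1 shows that $1/4<c_2\le c_\infty<3/5$.

**Theorem 4.1.** *There are absolute constants $C,c>0$ such that the following statements hold for $n\in\{2,\infty\}$.*

*(i) Let $x>r$ and $\eta\le1$. Consider the rule that invests when $X$ reaches $xe^{\varepsilon}$, or at time $T$ if $X_T\ge xe^{-\varepsilon}$, whichever comes first. Its regret is at most $C\varepsilon$ for every $\mu<r$.*

*(ii) For $x>r$, we have $\Delta_n(x)=(c_n+o(1))\,\varepsilon$ as $\eta\to0$, uniformly in $x$, $r$ and $\sigma$.*

*(iii) Let $q:=\sigma^2/r$. Then*
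$$c\min\{1,q^{1/3}\}\le\sup_{x>0}\Delta_n(x)\le\min\{\kappa,Cq^{1/3}\},$$
*and $\sup_{x>0}\Delta_n(x)\sim\Delta_n(2r)\sim c_n(q/4)^{1/3}$ as $q\to0$.*

The proof has three steps. We compare $R_\mu/\varepsilon$ with $L$ for drifts near the break-even drift $r-x$. We then control all other drifts for a special class of stopping times. Finally, we show that restricting to this class costs arbitrarily little.

Let $x>r$. The definitions give
$$\varepsilon=\frac{x-r}x\,\eta\le\eta,\qquad\sigma^2=\varepsilon^2\eta x,\qquad rT\le xT=\eta,\qquad\sigma\sqrt T=\varepsilon\eta. \tag{10}$$
Define $Y$ by
$$X_{Ts}=x\exp\big(\varepsilon(\eta Y_s-s)\big),\qquad s\ge0.$$
The stopping times of $X$ are exactly the times $T\rho$, where $\rho$ is a stopping time of $Y$. Under $\mathbb P_\mu$, the process $Y$ has law $\mathbb Q_\vartheta$ with
$$\vartheta=\frac{\mu-\sigma^2/2+x-r}{\varepsilon x},\qquad\text{that is,}\qquad r-\mu=x\Big(1-\varepsilon\vartheta-\frac{\varepsilon^2\eta}2\Big). \tag{11}$$
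We also describe $\mu$ by the number $d$ with $x^*=x(1-\varepsilon d)$. By (2), (3) and (10),
$$\beta\varepsilon=\frac{2(1-\eta d)}{\eta^2},\qquad d\le\vartheta=d+\frac r{\beta\varepsilon x}\le d+\frac{\eta^2}{2(1-\eta d)}. \tag{12}$$
For a stopping time $\rho$ of $Y$, we set
$$\tau_\rho:=\gamma_{\bar z}\wedge T\rho,\qquad\bar z:=xe^\varepsilon.$$

**Lemma 4.2.** *Fix $K,S>0$. As $\eta\to0$, the following estimates hold uniformly in the model parameters, in $|\vartheta|\le K$ and in $\rho$.*

*(a) Let $\rho^K:=\rho$ on $\{\rho\le K\}$ and $\rho^K:=\infty$ otherwise. Then $R_\mu(x,T\rho)/\varepsilon\ge L(\vartheta,\rho^K)-o(1)$.*

*(b) If $\rho$ takes values in $[0,S]\cup\{\infty\}$, then $R_\mu(x,\tau_\rho)/\varepsilon=L(\vartheta,\rho)+o(1)$.*

*Proof.* We may assume $S\ge K$. By (11), the rescaled payoff is
$$G_s:=\frac{e^{-rTs}g_\mu(X_{Ts})}{\varepsilon}=e^{-rTs}\,\frac{\varepsilon^{-1}\big(e^{\varepsilon(\eta Y_s-s)}-1\big)+\vartheta+\varepsilon\eta/2}{1-\varepsilon\vartheta-\varepsilon^2\eta/2}.$$
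Let $Y^*:=\max_{s\le S}|Y_s|$. By (10) and $|e^w-1-w|\le w^2e^{|w|}$, for small $\eta$ we have $|G_s-(\vartheta-s)|\le C_{K,S}\,\eta\,e^{2Y^*}$ on $[0,S]$. Therefore
$$\mathbb E_\mu\Big[\sup_{s\le S}|G_s-(\vartheta-s)|\Big]=O(\eta). \tag{13}$$
Since $d\le K$, (12) gives $\beta\varepsilon\ge\eta^{-2}$ for small $\eta$. The formula for $V_\mu$ then yields
$$0\le V_\mu-g_\mu^+\le\frac1{\beta-1}=o(\varepsilon). \tag{14}$$
In particular, $V_\mu(x)/\varepsilon=\vartheta^++o(1)$.

(a) By (13), the event $\{\rho\le K\}$ contributes $\mathbb E_\mu[(\vartheta-\rho)\mathbf 1_{\{\rho\le K\}}]+o(1)$ to $J_\mu(x,T\rho)/\varepsilon$. By the supermartingale property and (14), its complement contributes at most
$$\varepsilon^{-1}\mathbb E_\mu\big[e^{-rTK}V_\mu(X_{TK})\big]\le\mathbb E_\mu[G_K^+]+o(1).$$
This is $o(1)$ by (13), because $\vartheta\le K$.

(b) We have $g_\mu(\bar z)=O(\varepsilon)$. Hence the event $\{\gamma_{\bar z}<T\rho\}$ contributes at most $e^{-\beta\varepsilon}|g_\mu(\bar z)|=o(\varepsilon)$ in absolute value to $J_\mu(x,\tau_\rho)$. By (13),
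$$J_\mu(x,\tau_\rho)/\varepsilon=\mathbb E_\mu\big[(\vartheta-\rho)\mathbf 1_{\{\rho\le S,\ T\rho\le\gamma_{\bar z}\}}\big]+o(1).$$
The condition $T\rho\le\gamma_{\bar z}$ can be dropped, since $\mathbb P_\mu(\gamma_{\bar z}\le TS)\le e^{rTS-\beta\varepsilon}\to0$. ∎

Let $0<s_0\le S$ and $M\ge0$. We call a stopping time $\rho$ of $Y$ *$(s_0,S,M)$-regular* if

- it takes values in $[s_0,S]\cup\{\infty\}$,
- $\rho=s_0$ on $\{Y_{s_0}\ge M\}$, and
- $Y_\rho\ge-M$ on $\{\rho<\infty\}$.

**Lemma 4.3.** *For every $(s_0,S,M)$ there is a bounded function $\psi$, with $\psi(d)\to0$ as $|d|\to\infty$, such that*
$$R_\mu(x,\tau_\rho)\le\varepsilon\big(3s_0+\eta+\psi(d)\big)$$
*whenever $\eta\le1$, $\mu<r$ and $\rho$ is $(s_0,S,M)$-regular.*

*Proof.* We bound the two terms of Lemma 3.1, beginning with $A_\mu$. Since $\bar z\le x(1+2\varepsilon)$, the time interval $[0,Ts_0]$ contributes at most
$$(\bar z-r)Ts_0\le\varepsilon(1+2\eta)s_0\le3\varepsilon s_0.$$
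On $\{\tau_\rho>Ts_0\}$ we have $Y_{s_0}<M$ and $X_{Ts_0}<\bar z$. Because $\tau_\rho\le\gamma_{\bar z}$, the Markov property and Lemma 3.2 bound the remaining contribution by
$$\mathbb P_\mu(Y_{s_0}<M)\Big(\frac{\bar z}{x^*}-1\Big)^+\le\Phi\Big(\frac{M-ds_0}{\sqrt{s_0}}\Big)\,\varepsilon(2+d)^+\frac x{x^*},$$
where we used $\vartheta\ge d$. If $\varepsilon d\le1/2$, then $x/x^*\le2$. Otherwise, $x^*>\sigma^2/2\ge\varepsilon^3x/2$ gives $x/x^*\le16d^3$. Hence $A_\mu(x,\tau_\rho)\le\varepsilon(3s_0+\psi_1(d))$, where
$$\psi_1(d):=(2+d)^+\big(2+16|d|^3\big)\,\Phi\Big(\frac{M-ds_0}{\sqrt{s_0}}\Big).$$

For the second term, we have
$$B_\mu(x,\tau_\rho)\le e^{-\beta\varepsilon}U_\mu(\bar z)+\mathbb E_\mu\big[U_\mu(X_{T\rho})\mathbf 1_{\{\rho<\infty\}}\big].$$
The first summand vanishes unless $d<0$. In that case, $U_\mu(\bar z)\le\varepsilon|d|$ by (7), and $\beta\varepsilon\ge|d|/\eta$ by (12). So this summand is at most $\varepsilon|d|e^{-|d|/\eta}\le\varepsilon\eta$.

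On $\{\rho<\infty\}$, regularity and (7) give
$$U_\mu(X_{T\rho})\le\big(\ln(x^*/X_{T\rho})\big)^+\le\varepsilon(S+M-d)^+.$$
If $d\le-1$, then $\vartheta\le d/2$ by (12). The event $\{\rho<\infty\}$ then forces $\max_{s\le S}(Y_s-\vartheta s)\ge|d|s_0/2-M$. By the reflection principle, the second summand is therefore at most $\varepsilon\psi_2(d)$, where
$$\psi_2(d):=(S+M-d)^+\Big[\mathbf 1_{\{d>-1\}}+2\,\Phi\Big(\frac{M+ds_0/2}{\sqrt S}\Big)\mathbf 1_{\{d\le-1\}}\Big].$$
The function $\psi:=\psi_1+\psi_2$ has the required properties. ∎

**Lemma 4.4.** *For every $\delta>0$ there are $S$ and $M$ with the following property. For every stopping time $\rho$, there is a $(\delta,S,M)$-regular stopping time $\tilde\rho$ such that $L(\vartheta,\tilde\rho)\le L(\vartheta,\rho)+4\delta$ for all $\vartheta\in\mathbb R$.*

*Proof.* Passing from $\rho$ to $\rho_1:=\rho\vee\delta$ lowers the payoff by at most $\delta$. For $S\ge\delta$, define the regular stopping time
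$$\tilde\rho:=\begin{cases}\delta&\text{if }Y_\delta\ge M,\\ \rho_1&\text{if }Y_\delta<M,\ \rho_1\le S\text{ and }Y_{\rho_1}\ge-M,\\ \infty&\text{otherwise.}\end{cases}$$
Compared with $\rho_1$, it loses at most $(\delta-\vartheta)^+$ on $\{Y_\delta\ge M\}$. It loses at most $(\vartheta-S)^+$ on $\{Y_\delta<M,\ \rho_1>S\}$. Elsewhere it loses at most $\vartheta^+$, and only if $\inf_sY_s<-M$. For $\vartheta>0$, the last event has probability $e^{-2\vartheta M}$. Thus
$$L(\vartheta,\tilde\rho)\le L(\vartheta,\rho)+\delta+(\delta-\vartheta)^+\Phi\Big(\frac{\vartheta\delta-M}{\sqrt\delta}\Big)+\vartheta^+e^{-2\vartheta^+M}+(\vartheta-S)^+\Phi\Big(\frac{M-\vartheta\delta}{\sqrt\delta}\Big).$$
Choose $M$ so large that the third and fourth terms are at most $\delta$ for all $\vartheta$. Then choose $S$ so large that the same holds for the last term. ∎

*Proof of Theorem 4.1.* (i) The rule is $\tau_\rho$, where $\rho=1$ on $\{Y_1\ge0\}$ and $\rho=\infty$ otherwise. This $\rho$ is $(1,1,0)$-regular, so Lemma 4.3 applies.

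(ii) Let $\tilde\nu$ be admissible in the definition of $c_n$, with support in $[-K,K]$. For small $\eta$, the relation (11) maps $\tilde\nu$ to a prior $\nu\in\mathcal P_n$. By (5) and Lemma 4.2(a),
$$\Delta(x,\nu)/\varepsilon\ge\inf_\rho\int L(\vartheta,\rho)\,\tilde\nu(d\vartheta)-o(1).$$
Hence $\liminf_{\eta\to0}\Delta_n(x)/\varepsilon\ge c_n$.

For the converse, fix $\delta>0$. Take $S,M$ from Lemma 4.4 and $\psi$ from Lemma 4.3 with $s_0=\delta$. Choose $K$ such that $\psi(d)\le\delta$ for $|d|>K$. For these $d$ we apply Lemma 4.3. If instead $|d|\le K$ and $\eta$ is small, then $|\vartheta|\le K+1$ by (12), and we apply Lemma 4.2(b). Since $L\ge0$, both cases give
$$R_\mu(x,\tau_{\tilde\rho})/\varepsilon\le L(\vartheta,\tilde\rho)+4\delta+o(1)\le L(\vartheta,\rho)+8\delta+o(1),$$
uniformly over all $\mu<r$ and all $\rho$. Integrate against any $\nu\in\mathcal P_n$ and take the infimum over $\rho$. The law of $\vartheta$ under $\nu$ is admissible in the definition of $c_n$, so $\Delta_n(x)/\varepsilon\le c_n+8\delta+o(1)$. As $\delta$ is arbitrary, (ii) follows.

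(iii) By (ii) and $c_2>1/4$, there is an absolute constant $\eta_0>0$ such that $\Delta_n(x)\ge\varepsilon/4$ whenever $\eta\le\eta_0$. For $x=\max\{2r,4\sigma^2/\eta_0^3\}$ we have
$$\eta^3\le\frac{4\sigma^2}x\le\eta_0^3,\qquad\varepsilon^3\ge\frac{\sigma^2}{2x}=\min\Big\{\frac q4,\frac{\eta_0^3}8\Big\}.$$
This proves the lower bound.

For the upper bound, Proposition 3.3 lets us assume $q\le1$. Set $x_\circ:=r(1+2\sqrt q)$. For $x\le x_\circ$, use the threshold $z=x_\circ e^{\sqrt q}\le r(1+8\sqrt q)$. If $x^*<z$, its regret is at most $8\sqrt q$ by (8). If $x^*\ge z$, then Lemma 3.2 and (7) bound its regret by
$$e^{-\beta\sqrt q}(1-r/x^*)\le e^{-\beta\sqrt q}\,q\beta/2\le\sqrt q.$$
Thus $\Delta_n(x)\le8\sqrt q$ for $x\le x_\circ$. For $x\ge x_\circ$ we have $\eta\le1$, because $\eta$ decreases in $x$ and $\eta^3\le3/4$ at $x_\circ$. There (i) gives $\Delta_n(x)\le C\varepsilon$. Finally, $\varepsilon\le(q/4)^{1/3}$, with equality at $x=2r$. This proves the upper bound, after enlarging $C$ if necessary.

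Now let $q\to0$. The preceding estimates give $\Delta_n(x)=O(q^{5/12})=o(q^{1/3})$ uniformly for $x\le r(1+q^{1/4})$. For larger $x$ we have $\eta^3\le2\sqrt q$, so (ii) applies uniformly. Maximizing $\varepsilon$ proves the last claim. ∎

**Remark 4.5.** At $x=2r$, the priors used for the lower bound concentrate near $\mu=-r$. Negative drifts are necessary for the cube root. If $\nu$ is supported in $[0,r)$, the threshold $x\vee x^*(0)$ and (8) give $\Delta\le x^*(0)/r-1$, which is asymptotic to $\sqrt{q/2}$ as $q\to0$.

### 4.2. The Value of Learning and the Lower Bound for the Boundary

**Theorem 4.6.** *Fix arbitrary $r,\sigma>0$.*

*(i) We have*
$$\sup_{x>0,\ \nu\in\mathcal P_2}\Lambda(x,\nu)=\sup_{x>0,\ \nu\in\mathcal P_\infty}(\Delta+\Lambda)(x,\nu)=\kappa.$$

*(ii) For every two-point prior and every $x\ge\underline b(\pi)$, we have $V(x,\nu)-g(x,\nu)\le1/4$. The supremum of $V-g$ at $x=\underline b(\pi)$ over all two-point priors equals $1/4$.*

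*(iii) For every $\mu_1<r$,*
$$\sup_{\mu_0<\mu_1,\ \pi\in(0,1)}\frac{b(\pi)-\underline b(\pi)}{x_0^*-x_1^*}=1.$$

All three lower bounds use the limit $x\to\infty$. In this limit $\varepsilon\le\eta\to0$, so Theorem 4.1(i) gives
$$\Delta_\infty(x)\to0. \tag{15}$$
Constant thresholds do not share this property, as the next lemma shows.

**Lemma 4.7.** *Fix $\lambda>1$. For large $x$, define $\mu_0<\mu_1<r$ by $x_0^*=\lambda x$ and $x_1^*=\sqrt x$. Let $z=x+h\sigma^2/2$. As $x\to\infty$, locally uniformly in $h\ge0$,*
$$R_{\mu_0}(x,\gamma_z)\to e^{-\lambda h}\Big(1-\frac1\lambda\Big),\qquad R_{\mu_1}(x,\gamma_z)\to h.$$

*Proof.* By (3), $\beta_0\sim2\lambda x/\sigma^2$. Hence $(x/z)^{\beta_0}\to e^{-\lambda h}$, and $U_{\mu_0}(z)\to1-1/\lambda$ by (6). Lemma 3.2 gives the first limit. Likewise $\beta_1\sim2\sqrt x/\sigma^2$, so the integrand in (8) tends to $2/\sigma^2$ uniformly on $[x,z]$. This gives the second limit. ∎

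*Proof of Theorem 4.6.* (i) The upper bound is Proposition 3.3. For the lower bound, take the drifts of Lemma 4.7 with $\lambda=\lambda^*$, and let $\pi=u/(1+u)$. The expected regret of the threshold $x+h\sigma^2/2$ converges, uniformly on $0\le h\le1/\pi$, to
$$f(h):=(1-\pi)e^{-\lambda^*h}\Big(1-\frac1{\lambda^*}\Big)+\pi h.$$
This function is convex. By (9), $f(\kappa)=\kappa$ and $f'(\kappa)=\pi-(1-\pi)u=0$, so $f\ge\kappa$. Since (8) is increasing in $z$, all thresholds with $h\ge1/\pi$ have expected regret at least $1-o(1)$. Therefore $\Delta+\Lambda\to\kappa$ by (5), and (15) gives $\Lambda\to\kappa$.

(ii) Let $x\ge\underline b(\pi)$, so that $x>r$. Put $\lambda_i:=x_i^*/x$, $\pi_0:=1-\pi$ and $\pi_1:=\pi$. By (3) and (4),
$$0\le\sum_i\pi_i(x_i^*-r)\Big(\frac1{\lambda_i}-1\Big)=\sum_i\pi_i\Big[(x-r)(1-\lambda_i)-r\,\frac{(1-\lambda_i)^2}{\lambda_i}\Big].$$
Hence $\sum_i\pi_i\lambda_i\le1$. Using (7) and $(1-1/\lambda)^+\le\lambda/4$, we obtain
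$$V-g\le\overline V-g=\sum_i\pi_iU_{\mu_i}(x)\le\frac14.$$

For sharpness, take the drifts of Lemma 4.7 with $\lambda=2$. Choose $\pi$ such that $\underline b(\pi)=x$, which means
$$(1-\pi)\,\beta_0/2=\pi\,\beta_1(\sqrt x-1).$$
Both $\beta_0/2$ and $\beta_1(\sqrt x-1)$ are asymptotic to $2x/\sigma^2$, so $\pi\to1/2$. By (6) and (15),
$$V-g=(1-\pi)U_{\mu_0}(x)-\Delta\to\frac14.$$

(iii) The ratio is at most one by (4). Fix $\pi\in(0,1)$ and $\lambda>1$, let $\mu_0\to-\infty$, and put $x:=x_0^*/\lambda$. As in (ii), $V-g\to(1-\pi)(1-1/\lambda)>0$, so eventually $b(\pi)>x_0^*/\lambda$. Since $\lambda>1$ is arbitrary, $b(\pi)/x_0^*\to1$. On the other hand, (3) and (4) give
$$\frac{\underline b(\pi)}{x_0^*}\to\frac{1-\pi}{1-\pi r/x_1^*},\qquad\frac{x_1^*}{x_0^*}\to0.$$
Letting $\pi\uparrow1$ proves the claim. ∎

## 5. Explicit Examples

Theorem 4.1 gives no numerical lower bound for a given set of parameters. We now derive one that does not require computing the boundary $b$. The argument is a change of measure in the spirit of Wald's lower bound on the sample size of a test [14].

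**Proposition 5.1.** *Consider a two-point prior and $x\ge x_1^*$. Let $v:=\sigma+(\mu_1-\mu_0)/\sigma$, and let $\hat\beta>1$ solve $\frac12v^2\hat\beta(\hat\beta-1)+\mu_1\hat\beta=r$. Then*
$$\Delta(x,\nu)\ge\min_{0\le p\le1}\Big\{(1-\pi)\Big(p-\frac x{r-\mu_0}\,p^{1-1/\beta_0}\Big)+\pi\,\frac{x-x_1^*}{r-\mu_1}\big(1-p^{1-1/\hat\beta}\big)\Big\}.$$

*Proof.* Fix $\tau$, and set $p_i:=\mathbb E_{\mu_i}[e^{-r\tau}]$ and $m_i:=\mathbb E_{\mu_i}[e^{-r\tau}X_\tau]/x$. The process $e^{-rt}(X_t/x)^{\beta_i}$ is a positive $\mathbb P_{\mu_i}$-martingale. Optional sampling and Hölder's inequality give
$$m_i\le p_i^{1-1/\beta_i}. \tag{16}$$
Let $Z$ be the density process of $\mathbb P_{\mu_1}$ with respect to $\mathbb P_{\mu_0}$. Under $\mathbb P_{\mu_0}$, the product $ZX$ is a geometric Brownian motion with drift $\mu_1$ and volatility $v$. The same argument therefore gives
$$m_1=\mathbb E_{\mu_0}[e^{-r\tau}Z_\tau X_\tau]/x\le p_0^{1-1/\hat\beta}. \tag{17}$$

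Since $V_{\mu_0}\ge0$, (16) yields
$$R_{\mu_0}(x,\tau)\ge p_0-\frac x{r-\mu_0}\,p_0^{1-1/\beta_0}.$$
By (16) and Bernoulli's inequality, $1-p_1\le\frac{\beta_1}{\beta_1-1}(1-m_1)$. Since $x\ge x_1^*$, (3) and (17) now give
$$R_{\mu_1}(x,\tau)=\frac{x(1-m_1)}{r-\mu_1}-(1-p_1)\ge\frac{x-x_1^*}{r-\mu_1}(1-m_1)\ge\frac{x-x_1^*}{r-\mu_1}\big(1-p_0^{1-1/\hat\beta}\big).$$
The claim follows from (5). ∎

We keep the values $r=0.05$ and $\mu_1=0.03$ used in [9, Sec. 5], take $\pi=1/2$, and consider two cases. The last three columns are rounded.

| Case | $\sigma$ | $\mu_0$ | $x$ | $x_1^*$ | $\beta_0$ | $\hat\beta$ |
|---|---|---|---|---|---|---|
| 1 | 0.3 | −0.5 | 0.3 | 0.10552 | 12.202 | 1.009153 |
| 2 | 1 | −3.5 | 2 | 0.56824 | 8.012 | 1.001940 |

Rounding all coefficients so as to lower the bound, Proposition 5.1 gives $2\Delta\ge\min_{[0,1]}F_j$ in Case $j$, where
$$F_1(p)=p-\tfrac6{11}\,p^{11/12}+9.72\,(1-p^{0.009}),\qquad F_2(p)=p-0.564\,p^{7/8}+71.5\,(1-p^{0.00193}).$$
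Both functions are convex, so one tangent line bounds each of them from below. Direct evaluation gives
$$F_1(0.2)>0.214,\quad|F_1'(0.2)|<0.004,\qquad F_2(0.32)>0.268,\quad|F_2'(0.32)|<0.004.$$
Hence $F_1>0.21$ and $F_2>0.26$ on $[0,1]$.

With the investment cost $I=100$ of [9], the value of information therefore exceeds $10.5$ in Case 1, at initial profit $30$. It exceeds $13$ in Case 2, at initial profit $200$. So the single-digit percentages observed in [9] do not persist for all parameters, while by Proposition 3.3 no choice of parameters gives more than $29.1$.

## A. Appendix

*Proof of Lemma 3.1.* The function $V_\mu$ is $C^1$ and piecewise $C^2$. For $y\ne x^*$,
$$\tfrac12\sigma^2y^2V_\mu''(y)+\mu yV_\mu'(y)-rV_\mu(y)=-(y-r)\mathbf 1_{\{y>x^*\}}\le0.$$
By Itô's formula,
$$e^{-rt}V_\mu(X_t)+\int_0^te^{-rs}(X_s-r)\mathbf 1_{\{X_s>x^*\}}\,ds$$
is a local martingale. Since $V_\mu\ge0$, this gives the supermartingale property.

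Next, $V_\mu(y)\le y/(r-\mu)$ and $e^{-rt}X_t\to0$ almost surely. The variable $\sup_te^{-rt}X_t$ is integrable, as it has a Pareto law with index $1+2(r-\mu)/\sigma^2>1$. Localization, dominated convergence and monotone convergence yield
$$V_\mu(x)=\mathbb E_\mu\big[e^{-r\tau}V_\mu(X_\tau)\big]+A_\mu(x,\tau).$$
Subtracting $J_\mu(x,\tau)$ proves the decomposition. ∎

**Lemma A.1.** *We have $1/4<c_2\le c_\infty<3/5$.*

*Proof.* For every stopping time $\rho$,
$$L(1,\rho)\ge\int_0^1\mathbb Q_1(\rho>s)\,ds,\qquad L(-1,\rho)\ge\mathbb Q_{-1}(\rho<\infty)\ge\int_0^1\mathbb Q_{-1}(\rho\le s)\,ds.$$
The Neyman–Pearson lemma gives $\mathbb Q_1(\rho>s)+\mathbb Q_{-1}(\rho\le s)\ge2\Phi(-\sqrt s)$. The uniform prior on $\{-1,1\}$ therefore shows that
$$c_2\ge\int_0^1\Phi(-\sqrt s)\,ds=\tfrac12-\Phi'(1)=0.258\ldots$$

For the upper bound, let $\rho=s$ on $\{Y_s\ge0\}$ and $\rho=\infty$ otherwise. Since $\max_{w\ge0}w\,\Phi(-w)=0.1699\ldots$, we have for every $\vartheta$
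$$L(\vartheta,\rho)\le s+|\vartheta|\,\Phi(-|\vartheta|\sqrt s)\le s+\frac{0.17}{\sqrt s}.$$
The choice $s=1/5$ gives $c_\infty<0.59$. ∎
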